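# Optimal Regret with One Price Message per Period in Coupled Systems with Arbitrarily Changing Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pricing algorithms for coupled systems exchange messages until they converge, and must start again whenever the provider's cost changes. We determine how much welfare is lost if the provider instead posts prices only once per period. The cost is convex, has bounded marginals and is known to the provider, but may change arbitrarily. Each user's demand is a fixed, unknown Lipschitz function of $m$ variables (its prices and its public state) and is observed exactly. We give one algorithm, with no tuning parameter, whose total loss against the optimum of every period has the best possible order in the number of users and the horizon $T$, for every $m$. Under smooth costs, the loss per user is $\Theta(1)$ for $m=1$, $\Theta(\log\log T)$ for $m=2$, and $\Theta(T^{1-2/m})$ for $m\ge3$. Under nonsmooth costs, it is $\Theta(\sqrt{\log T})$ for $m=1$ and $\Theta(T^{1-1/m})$ otherwise. For $m=1$, a variant in which the provider assigns the quantities meets changing convex coupled constraints exactly, with bounded total loss.**

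## I. Introduction

A resource provider often wishes to maximize the sum of its users' private utilities minus a cost that couples their allocations. The usual method is to adjust prices until the users' replies settle [1], [2]. Two features of real systems work against this method.

*First*, the problem keeps changing. In the cloud reservation system studied by Niu and Li [1], a new cost arrives every ten minutes, and the exchange of messages has to be repeated. *Second*, the exchange depends on a stepsize or relaxation parameter, whose safe range depends on utilities that the provider cannot see. The algorithm of [1] shortens each exchange and makes the parameter easier to choose. We ask whether the exchange is needed at all.

Suppose that the provider sends each user a single price message per period, and that the user's reply is what it actually consumes. We measure the total welfare lost against a planner who knows every utility and solves every period exactly. Our algorithm fits to each user the smoothest demand function that agrees with the past replies. It then posts the prices that would be optimal if these fits were correct.

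We assume convex costs with bounded marginals, exact replies, and Lipschitz demands that change only through a public state. The results are as follows.

*First*, the loss of the algorithm does not depend on how fast the costs or states move. Its order in the horizon and the number of users is optimal in every dimension (Theorems 1 and 2). With smooth costs, two variables per user form a critical case, and the optimal loss there is of order $\log\log T$.

*Second*, for the scalar users of [1] we also find the optimal dependence on the curvature of utilities and costs. It is at most logarithmic (Theorem 3).

*Third*, for scalar users, a variant in which the provider assigns quantities handles coupled constraints, the direction left open in [1]. It needs no smoothness or strong concavity (Theorem 4).

All upper bounds allow delayed and reordered replies, at a factor linear in the maximum delay. We count messages and lost welfare, and do not bound the provider's computation.

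Sec. II sets up the model and Sec. III gives the algorithm. Sec. IV states the matching bounds. Secs. V and VI treat scalar users and coupled constraints, and Sec. VII returns to cloud reservation. Sec. VIII discusses earlier work and Sec. IX concludes. Proofs are in the appendices.

## II. Pricing in a Changing Coupled System

There are $n$ users. In period $t$, user $i$ has a public state $z_i^t\in[0,1]^k$ and consumes a bundle $x_i\in[0,1]^d$, where $d\ge1$ and $k\ge0$. Put $m=d+k$. The welfare of $x\in[0,1]^{nd}$ is

$$W_t(x)=\sum_{i=1}^nU_i(x_i,z_i^t)-C_t(x),\tag{1}$$

where $U_i$ is concave and continuous in $x_i$.

The provider sees $C_t$ and the states, and posts prices $p_i^t\in[0,1]^d$. User $i$ then consumes $x_i^t=f_i(p_i^t,z_i^t)$, where its *demand function* satisfies

$$f_i(p,z)\in\arg\max_{x\in[0,1]^d}\;U_i(x,z)-p^{\mathsf T}x.\tag{2}$$

The *regret* after $T$ periods is

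$$R_T=\sum_{t=1}^T\Big(\max_xW_t(x)-W_t(x^t)\Big).\tag{3}$$

Every term is nonnegative. Norms are Euclidean (Frobenius for matrices and tensors) unless marked otherwise.

*Assumption 1:* The provider learns about $U_i$ only from the replies $x_i^t$. The reply of period $t$ is available by the start of period $t+\tau+1$. Replies may arrive out of order, and $\tau\ge0$ need not be known.

*Assumption 2:* Each $f_i$ is $M$-Lipschitz on $[0,1]^m$, where $M\ge1$. Each $C_t:\mathbb R^{nd}\to\mathbb R$ is convex, with all subgradients in $[0,1]^{nd}$.

The unit ranges are a normalization. For $k=0$, the condition on $f_i$ holds if $U_i$ is $(1/M)$-strongly concave. We call the costs *$L$-smooth* if their gradients are $L$-Lipschitz on $[0,1]^{nd}$, and write $L=\infty$ when no smoothness is assumed. Nothing relates the costs or states of different periods.

## III. Algorithms

### A. Rules with Finite Memory

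The update of [1] is

$$p:=(1-\gamma)p+\gamma\nabla C\big(f(p)\big).\tag{4}$$

It uses only the latest prices and replies. More generally, take $k=0$ and call a rule *finite-memory* if, for some $\ell$, the price $p^t$ is a fixed function of $C_t$ and of the costs, prices and replies of the last $\ell$ periods. We require this function to be continuous in the prices and replies.

*Proposition 1:* Every finite-memory rule has $R_T=\Omega(T)$ on some instance with $n=m=L=1$, $M=2$ and $\tau=0$.

*Proof:* See Appendix A. ∎

Thus no choice of $\gamma$ lets one step of (4) per period follow a changing cost.

### B. The New Algorithm

Let $\mathcal F$ be the set of Lipschitz maps $g:[0,1]^m\to[0,1]^d$ such that, for each $z$, the map $-g(\cdot,z)$ is the gradient of a convex function on $[0,1]^d$. Each $f_i$ belongs to $\mathcal F$, the convex function being the maximum surplus in (2). Define the *energy*

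$$E(g)=\int_{[0,1]^m}\|Dg\|^2+\operatorname{Lip}(g)^2.\tag{5}$$

*Algorithm 1:* In period $t$, the provider performs two steps.

1. For each user, choose $\hat f_i\in\mathcal F$ of least energy among the maps that agree with all replies received from that user.
2. Post prices $p^t$ such that

$$p^t\in\partial C_t(\hat x^t),\qquad\text{where }\hat x_i^t=\hat f_i(p_i^t,z_i^t).\tag{6}$$

The algorithm uses none of $L$, $M$, $T$ and $\tau$. Let $e_i^t=x_i^t-\hat x_i^t$ be its prediction error. The next result removes the coupling from the analysis.

*Proposition 2:* Under Assumption 2, both steps can be carried out by solving convex programs that have solutions. Moreover,

$$\max_xW_t(x)-W_t(x^t)\le\sum_{i=1}^n\min\Big\{\frac L2\|e_i^t\|^2,\ \|e_i^t\|_1\Big\},\tag{7}$$

where the first entry of the minimum is omitted if $L=\infty$.

*Proof:* See Appendix A. ∎

Only the error at the posted price appears in (7), so the fit need not be accurate at the true optimal price. For this reason the algorithm needs no separate exploration.

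### C. Relationship to Marginal-Cost Iteration

For a differentiable cost, (6) says that $p^t$ is a fixed point of (4) with $\hat f$ in place of $f$. The search for this fixed point now takes place inside the provider and uses no messages. The provider does more computation than in [1]. For $m=1$, Step 1 is piecewise linear interpolation. For $m\ge2$, it is an infinite-dimensional convex program.

## IV. Regret Bounds

Define two rates by the following table.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $\rho_m(T)$, smooth costs | $1$ | $\ln\ln T$ | $T^{1-2/m}$ |
| $\bar\rho_m(T)$, general costs | $\sqrt{\ln T}$ | $\sqrt T$ | $T^{1-1/m}$ |

### A. Regret of Algorithm 1

*Theorem 1:* Under Assumptions 1 and 2, for all $T\ge16$, Algorithm 1 satisfies

$$R_T\le c_m\,n(\tau+1)\,M\,\bar\rho_m(T).$$

If the costs are $L$-smooth, it also satisfies

$$R_T\le c_m\,n(\tau+1)\,LM^2\rho_m(T).$$

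The constant $c_m$ depends only on $m$.

*Proof:* See Appendix B. ∎

Each surprising reply raises the energy of the fit, and this energy never exceeds that of the true demand. For $m=1$, an error $e$ raises it by at least $e^2$. For $m=2$, a narrow spike can correct an error more cheaply, but the Lipschitz term in (5) limits how narrow it can be. The saving is logarithmic in $r/\|e\|$, where $r$ is the distance to the nearest earlier observation. The squares of these distances sum to $O(\log T)$, which produces the double logarithm.

### B. Optimality

*Theorem 2:* For all $d\ge1$ and $k\ge0$ there are $c>0$ and $T_0$ with the following property. Let $n\ge1$, $T\ge T_0$ and $\tau=0$, and take any pricing rule, possibly randomized. Among the instances satisfying Assumption 2 with $M=16$,

- one has $\mathbf E R_T\ge c\,n\,\bar\rho_m(T)$;
- one has $1$-smooth costs and $\mathbf E R_T\ge c\,n\,\rho_m(T)$.

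The utilities, states and costs are fixed in advance, and the costs are separable across users.

*Proof:* See Appendix D. ∎

The upper bounds allow arbitrary convex coupling, while the lower bounds use none. Coupling therefore does not change the order of the optimal regret.

## V. Scalar Users: Dependence on Curvature

We now take $d=1$ and $k=0$, as in the basic model of [1].

*Assumption 3:* Each $U_i$ is continuous and strictly concave on $[0,1]$, with marginal utilities in $[0,1]$.

Then $f_i$ is continuous and nonincreasing, with $f_i(0)=1$ and $f_i(1)=0$. The provider enters these two points as data at the outset. The piecewise linear interpolant minimizes both terms of (5), the first uniquely, so it is the fit of Step 1.

*Theorem 3:* Let $m=1$ and $1\le L\le\infty$. Under Assumptions 1–3 with $L$-smooth costs, Algorithm 1 satisfies

$$R_T\le n(\tau+1)\Big(4\ln M+\sqrt{2\ln M\,\big(1+\ln\min\{L,T\}\big)}\Big).\tag{8}$$

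For $\tau=0$ and $M\ge16$, the least worst-case expected regret of any randomized rule on this class is, up to absolute constant factors,

$$n\cdot\min\Big\{T,\ \ln M+\sqrt{\ln M\cdot\ln\min\{L,T\}}\Big\}.\tag{9}$$

*Proof:* See Appendix C. ∎

### A. Discussions

The product $LM$ compares the curvature of the cost with that of the utilities. The convergence conditions in [1] restrict $\gamma$ through such curvature ratios. In (8), both curvatures enter only through logarithms, and for finite $L$ the bound covers an infinite sequence of unrelated costs.

The theorem also applies to clearing a market with one price and a changing target quantity $c_t\in[0,1]$. Treat the aggregate response as one user, and let $C_t(x)=x/2+|x-c_t|/2$. Then (6) gives $\hat x^t=c_t$, and the proof of (8) bounds the total mismatch $\sum_t|x^t-c_t|$ by $O(\sqrt{\log T})$ for fixed $M$ and $\tau$. For changing targets, [5] bounds the unmet demand by roughly $\sqrt T$. That work also controls payments, which we do not study.

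## VI. Handling Coupled Constraints

Keep $m=1$. Let $C_t$ now be any closed convex function that is finite somewhere in $[0,1]^n$. The value $+\infty$ expresses hard coupled constraints. A posted price alone cannot enforce these against an unknown demand, so the provider assigns the quantities.

*Algorithm 2:* Let $\hat f_i$ be the interpolant of Sec. V, and let

$$\hat U_i(x)=\min_{p\in[0,1]}\Big\{px-\int_0^p\hat f_i\Big\},\qquad x\in\mathbb R.$$

Let $\bar C_t$ equal $C_t$ on $[0,1]^n$ and $+\infty$ elsewhere. Assign a maximizer $\hat x^t$ of $\sum_i\hat U_i-\bar C_t$. Quote a vector $p^t\in\partial\bar C_t(\hat x^t)$ that is also a supergradient of $\sum_i\hat U_i$ at $\hat x^t$. Each user reports $f_i(p_i^t)$, which is used only in later fits.

*Theorem 4:* Under Assumptions 1 and 3, Algorithm 2 is well defined, every $\hat x^t$ is feasible, and

$$\sum_{t=1}^\infty\Big(\max_xW_t(x)-W_t(\hat x^t)\Big)\le n(\tau+1).\tag{10}$$

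If user $i$ pays $p_i^t\hat x_i^t$, the total surplus it forgoes by receiving $\hat x_i^t$ instead of $f_i(p_i^t)$ is at most $\tau+1$.

*Proof:* See Appendix C. ∎

Assumption 2 is not needed here. A loss of order $n$ is unavoidable for a provider that assigns before hearing a reply. Indeed, let $C_1(x)=\sum_ix_i/2$, and let each user's marginal utilities lie in $[0,1/4]$ or in $[3/4,1]$ with equal probability. The first period then loses at least $n/8$ in expectation.

## VII. Cloud Network Reservation

In the application of [1], tenant $i$ has a demand forecast with mean $\mu_i$ and standard deviation $\sigma_i$. Its utility is a private function of its guaranteed fraction and of $(\mu_i,\sigma_i)$. The provider's cost is proportional to $\mu^{\mathsf T}x+\theta\sqrt{x^{\mathsf T}\Sigma x}$.

Suppose that the utilities have the form used in [1], and that forecasts stay in a compact range with means bounded away from zero. Then Assumption 2 holds after rescaling, with $m=3$. Theorem 1 gives regret $O(T^{2/3})$ per tenant.

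If the guaranteed fractions and the eigenvalues of $\Sigma$ are also bounded away from zero, the costs are $L$-smooth for some finite $L$. The bound then becomes $O(LT^{1/3})$. If, in addition, $\sigma_i$ is a fixed Lipschitz function of $\mu_i$, it becomes $O(L\log\log T)$. The $n(n-1)/2$ correlations may change in every period and do not count toward $m$.

## VIII. Related Work

Decomposition methods [2] and the algorithm of [1] solve one fixed problem. Their online counterparts track a moving optimum, with guarantees that depend on how far it moves [3], [4]. Our bounds have no such term, because the changes are public and the unknown functions stay fixed.

The closest pricing work is that of Jalota, Sun and Azizan [5], compared in Sec. V. They also show that unobserved changes in the private functions can force linear regret, and they allow public contexts for this reason. Simonetto et al. [8] combine a known time-varying cost with a user utility learned by Gaussian process regression from noisy ratings. Roth et al. [9] maximize welfare from observed purchases under a fixed production cost. Reducing a decision problem to online regression is a general technique [10].

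Our energy argument comes from the online learning of smooth functions. Kimber and Long [6] used it to bound the squared error of linear interpolation. Long [7] obtained the rate $\sqrt{\log T}$ for absolute error, with a multiscale lower bound. Given Proposition 2, the case $m=1$ of Theorem 1 is essentially their argument. The polynomial upper bounds use the standard packing argument for nearest neighbors [11]. Noise-free monotone regression is studied in [14].

For Lipschitz regression in dimension $m$ with loss exponent $q$, the threshold for bounded total loss is known to lie at $q=m$ [12], [13]. At $q=m=2$, packing gives only $\log T$. Our improvement uses a classical potential estimate [16, Lemma 7.16], and is in the spirit of Dorronsoro's theorem on affine approximation across scales [15].

To our knowledge, the $\log\log T$ rate, the formula (9) and the welfare guarantees for changing coupled systems are new. The lower bounds also differ from regression lower bounds, since the provider chooses its own prices.

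## IX. Concluding Remarks

We have determined the order of the welfare lost by pricing once per period under arbitrarily changing convex costs with bounded marginals, when demands are fixed Lipschitz functions of prices and public states. One algorithm without parameters attains it in every dimension. The analysis requires exact replies from price-taking users. Noisy replies, a polynomial-time implementation of the fit for $m=2$, and hard constraints for $m\ge2$ are not covered.

## References

[1] D. Niu and B. Li, "An Efficient Distributed Algorithm for Resource Allocation in Large-Scale Coupled Systems," in *Proc. IEEE INFOCOM*, 2013.

[2] D. P. Palomar and M. Chiang, "A Tutorial on Decomposition Methods for Network Utility Maximization," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[3] M. Zinkevich, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," in *Proc. ICML*, 2003.

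[4] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-Varying Convex Optimization: Time-Structured Algorithms and Applications," *Proc. IEEE*, vol. 108, 2020.

[5] D. Jalota, H. Sun, and N. Azizan, "Online Learning for Equilibrium Pricing in Markets under Incomplete Information," arXiv:2303.11522, 2023.

[6] D. Kimber and P. M. Long, "On-Line Learning of Smooth Functions of a Single Variable," *Theoret. Comput. Sci.*, vol. 148, 1995.

[7] P. M. Long, "Improved Bounds about On-Line Learning of Smooth Functions of a Single Variable," *Theoret. Comput. Sci.*, vol. 241, 2000.

[8] A. Simonetto, E. Dall'Anese, J. Monteil, and A. Bernstein, "Personalized Optimization with User's Feedback," *Automatica*, vol. 131, 2021.

[9] A. Roth, A. Slivkins, J. Ullman, and Z. S. Wu, "Multidimensional Dynamic Pricing for Welfare Maximization," in *Proc. ACM EC*, 2017.

[10] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and Efficient Contextual Bandits with Regression Oracles," in *Proc. ICML*, 2020.

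[11] S. R. Kulkarni and S. E. Posner, "Rates of Convergence of Nearest Neighbor Estimation under Arbitrary Sampling," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[12] J. Geneson and E. Zhou, "Online Learning of Smooth Functions," *Theoret. Comput. Sci.*, 2023.

[13] I. Doron-Arad, I. Mehalel, and E. Mossel, "Online Realizable Regression and Applications for ReLU Networks," preprint, 2026.

[14] W. Kotłowski, W. M. Koolen, and A. Malek, "Online Isotonic Regression," in *Proc. COLT*, 2016.

[15] J. R. Dorronsoro, "A Characterization of Potential Spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[16] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 1983.

## Appendix A: Proofs of Sec. III

*Proof of Proposition 1:* Consider two demand functions. The first is $f(p)=1-p$. The second is $g(p)=\min\{1,3/2-2p\}$ for $p\le1/2$ and $g(p)=1-p$ otherwise. Both come from strictly concave utilities.

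Let $A(x)=x^2/2$ and $B(x)=x^2/4$ on $[0,1]$, extended linearly. Under $A$, the unique optimal price is $1/2$ for both users, and both reply $1/2$. Under $B$, it is $1/3$ for $f$ and $3/8$ for $g$.

Repeat a block of $\ell$ periods with cost $A$ followed by one with cost $B$. Let $\pi$ be the rule's last price in a block whose first $\ell$ prices and replies all equal $1/2$. Choose a user for which $\pi$ is not optimal under $B$. The loss in a block is a continuous function of its first $\ell$ prices, and it vanishes nowhere on $[0,1]^\ell$. It is therefore bounded below by a positive constant. ∎

*Proof of Proposition 2:* The set $\mathcal F$ is convex and closed under uniform limits with bounded Lipschitz constants. The energy is convex and lower semicontinuous under such limits. Since $f_i$ is feasible in Step 1, the Arzelà–Ascoli theorem gives a minimizer.

Write $\hat f_i(\cdot,z_i^t)=-\nabla\hat V_i$ with $\hat V_i$ convex. The conjugate $C_t^*$ is closed and proper, with domain in $[0,1]^{nd}$. Hence $\sum_i\hat V_i(p_i)+C_t^*(p)$ has a minimizer $p$ on that cube. Its optimality condition is $\hat x\in\partial C_t^*(p)$, which is (6).

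Now drop the index $t$. For any allocation $x'$, (2) and (6) give

$$\sum_i\big(U_i(x_i',z_i)-U_i(x_i,z_i)\big)\le p^{\mathsf T}(x'-x),\qquad C(x')\ge C(\hat x)+p^{\mathsf T}(x'-\hat x).$$

Consequently,

$$W(x')-W(x)\le C(\hat x+e)-C(\hat x)-p^{\mathsf T}e.$$

Split the users into two groups, and write $e=e'+e''$ accordingly. Moving from $\hat x$ to $\hat x+e'$ contributes at most $L\|e'\|^2/2$. The remaining move contributes at most $\|e''\|_1$, because $p$ and all subgradients lie in the unit cube. The best split gives (7). ∎

## Appendix B: Proof of Theorem 1

*Removing delays.* Fix a user with demand $f$, and one residue class of periods modulo $\tau+1$. Number its periods $j=1,\dots,N$, where $N\le T$. Let $y_j\in[0,1]^m$ be the price and state in period $j$, and let $S_j$ be the set of points at which $f$ is then known. Put $S_{N+1}=S_N\cup\{y_N\}$. Assumption 1 gives

$$S_j\cup\{y_j\}\subseteq S_{j+1}.\tag{11}$$

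It suffices to bound the errors $e_j$ in one class and multiply by $n(\tau+1)$. Appendix C uses the same reduction.

*Energy increments.* Let $\hat f_j$ be the fit on $S_j$. Put $B=\sqrt{d+1}\,M$. Then $E(\hat f_j)\le E(f)\le B^2$, so every fit is $B$-Lipschitz.

Let $g_j=\hat f_{j+1}-\hat f_j$ and $\Delta_j=\int\|Dg_j\|^2$. The map $g_j$ is $2B$-Lipschitz, vanishes on $S_j$, and satisfies $g_j(y_j)=e_j$. For $0<\theta<1$, the map $\hat f_j+\theta g_j$ is feasible for $S_j$. Therefore

$$E(\hat f_j)\le E(\hat f_j+\theta g_j)\le(1-\theta)E(\hat f_j)+\theta E(\hat f_{j+1})-\theta(1-\theta)\Delta_j.$$

Dividing by $\theta$ and letting $\theta\to0$ gives $\Delta_j\le E(\hat f_{j+1})-E(\hat f_j)$. Hence

$$\sum_j\Delta_j\le B^2.\tag{12}$$

*Packing.* Since $\|e_1\|\le\sqrt d$, we need only consider $j\ge2$. Let $r_j=\min_{l<j}\|y_j-y_l\|_\infty$. For $0<r\le1$, the points with $r_j\ge r$ are $r$-separated, so there are at most $(2/r)^m$ of them. The $l$-th largest $r_j$ is thus at most $2l^{-1/m}$, and

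$$\sum_jr_j^q\le2^q\sum_{l=1}^Tl^{-q/m},\qquad q=1,2.\tag{13}$$

*The noncritical cases.* We always have $\|e_j\|\le2B\sqrt m\,r_j$. Together with (7) and (13), this proves the general bound for $m\ge2$ and the smooth bound for $m\ge3$.

For $m=1$, Cauchy–Schwarz between $y_j$ and its nearest predecessor gives $e_j^2\le r_j\Delta_j$. By (12) and (13), $\sum e_j^2\le B^2$ and $\sum|e_j|\le B\sqrt{2(1+\ln T)}$. This proves both bounds for $m=1$.

*The case $m=2$ with smooth costs.* Suppose $e_j\ne0$, so that $r_j>0$. Let $g$ be the component of $g_j$ in the direction of $e_j$. Choose a square $Q\subseteq[0,1]^2$ of side $r_j$ containing $y_j$ and its nearest predecessor. Let $g_Q$ be the average of $g$ on $Q$.

For any $y\in Q$, integration along rays from $y$ gives

$$|g(y)-g_Q|\le\frac{(\operatorname{diam}Q)^2}{2\operatorname{area}Q}\int_Q\frac{\|\nabla g(u)\|}{\|u-y\|}\,du=\int_Q\frac{\|\nabla g(u)\|}{\|u-y\|}\,du.$$

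For $\lambda>1$, split the integral at $\|u-y\|=\sqrt2\,r_j/\lambda$. The Lipschitz bound shows that the inner part is at most $4\sqrt2\,\pi Br_j/\lambda$. By Cauchy–Schwarz, the outer part is at most $\sqrt{2\pi\Delta_j\ln\lambda}$.

Apply this at $y_j$ and at its predecessor, where $g$ vanishes. We obtain

$$\|e_j\|^2\le256\pi^2B^2\,\frac{r_j^2}{\lambda^2}+16\pi\,\Delta_j\ln\lambda.$$

Take $\lambda^2=\ln T$. By (12) and (13), $\sum_j\|e_j\|^2=O(B^2\ln\ln T)$. Now apply (7). ∎

## Appendix C: Proofs of Secs. V and VI

Fix a user and a residue class as in (11). The known prices divide $[0,1]$ into cells. A cell has a width $w$ and a height $v$, the drop of $f$ across it.

Suppose the next price splits its cell, leaving a fraction $a$ of the width and a fraction $b$ of the height on the left. Linear interpolation then has error

$$|e|=v|a-b|.\tag{14}$$

If the price is already known or $v=0$, the error is zero and the period can be ignored.

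*Proof of Theorem 3, upper bound:* Put $K=\ln M$ and $\Phi=\sum_{\text{cells}}v\ln(v/w)$. Initially $\Phi=0$, and always $\Phi\le K$. A split raises $\Phi$ by

$$\Delta=v\Big(b\ln\frac ba+(1-b)\ln\frac{1-b}{1-a}\Big)=v\int_b^a\frac{u-b}{u(1-u)}\,du\ge0.$$

Let $\Delta_j$ be the increase caused by adding the $j$-th price to $S_j$. By (11), $\sum_j\Delta_j\le K$.

Let $s=v\min\{b,1-b\}$, which is the distance from the new reply to the nearest known quantity. Between $a$ and $b$ we have $u(1-u)\le\min\{b,1-b\}+|a-b|$. Hence

$$e_j^2\le2\Delta_j(s_j+|e_j|),\qquad\text{and so}\qquad|e_j|\le2\Delta_j+\sqrt{2s_j\Delta_j}.\tag{15}$$

The replies with $s_j\ge s$, together with $0$ and $1$, are $s$-separated. Thus the $l$-th largest $s_j$ is at most $1/l$.

Consider the $\lfloor\min\{L,T\}\rfloor$ periods with the largest $s_j$, or all periods if there are fewer. Over these,

$$\sum|e_j|\le2\sum\Delta_j+\sqrt{2K\big(1+\ln\min\{L,T\}\big)}.$$

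Every remaining period has $s_j\le1/L$. If $|e_j|\le1/L$, then (15) gives $Le_j^2/2\le2\Delta_j$. Otherwise it gives $|e_j|\le4\Delta_j$. Summing and using (7) proves (8). Since (7) also gives $R_T\le nT$, the upper bound in (9) follows.

*Proof of Theorem 3, lower bound:* We draw a random instance for one user and bound the expected regret of every deterministic rule. This also covers randomized rules. For $n$ users, take independent copies and add their costs. The regrets add, and the other users' data act only as independent randomness. Averaging then yields a fixed instance.

*First construction.* Divide $[1/4,3/4]$ into $\lfloor M/2\rfloor$ equal slots and choose one uniformly. Let demand fall linearly from $1$ to $0$ across this slot. Use the fixed cost $x^2/2$ on $[0,1]$, extended linearly.

Welfare is $1$-strongly concave, with maximizer in $[1/4,3/4]$. A price outside the open slot gets reply $0$ or $1$ and loses at least $1/32$. Until it hits the slot, the rule follows a binary tree, whose first $t$ levels contain fewer than $2^t$ prices. For $t=\min\{T,\lfloor\log_2\lfloor M/2\rfloor\rfloor-1\}$, the first $t$ prices all miss with probability at least $1/2$. The expected regret is therefore $\Omega(\min\{T,K\})$.

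Put $J=\lfloor\frac12\log_2\min\{L,T\}\rfloor$. If $J\le4K$, this already proves (9). Assume from now on that $J>4K$, so that $J\ge12$. Put $\beta=\sqrt{K/(16J)}\le1/8$.

*Second construction.* We define a decreasing marginal utility $U'$ by assigning a price interval to each dyadic quantity interval. The root $[0,1]$ receives $[1/4,3/4]$. For an interval, let $Z$ be twice its price length divided by its quantity length. Call it *active* if $Z\ge4/M$.

Each interval of depth less than $J$ has an independent uniform sign $\xi$. If it is active, it divides its price interval between its two halves in proportions $(1+\xi\beta)/2$ and $(1-\xi\beta)/2$. Otherwise it divides it equally. On intervals of depth $J$, let $U'$ be linear.

Always $Z\ge2/M$, so the demand is $M$-Lipschitz. For any fixed interval,

$$\mathbf E[1/Z]\le(1-\beta^2)^{-J}\le M^{1/8}.$$

By Markov's inequality, the interval is inactive with probability at most $4M^{-7/8}\le1/2$.

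For $j=3,\dots,J-1$ in order, run $2^{j-3}$ periods. The total is at most $T$. In each period, independently choose a uniform interval $I$ of depth $j$, with midpoint $c$, and announce

$$C(x)=\frac x2+\max_{|u|\le1/2}\Big\{u(x-c)-\frac{u^2}{2L}\Big\}.$$

This cost is $L$-smooth with slopes in $[0,1]$. Since $U'\in[1/4,3/4]$, a reply $x$ loses at least

$$W(c)-W(x)\ge\frac{|x-c|}4-\frac1{8L}.\tag{16}$$

There have been at most $2^{j-2}$ earlier replies. So, with probability at least $1/4$, the interval $I$ is active and has no earlier reply in its interior. Flipping the sign of $I$ changes $U'$ only inside $I$. On this event, the flip preserves the event, the history and the current price $p$.

Let $w$ be the price length of $I$. The two possible values of $U'(c)$ differ by $\beta w$, so for one sign $|p-U'(c)|\ge\beta w/2$.

Put $h=\lceil\log_2(8/\beta)\rceil$, which satisfies $\beta h\le1$. Each of the two intervals of depth $j+h$ adjacent to $c$ has price length at most $w((1+\beta)/2)^h<\beta w/2$. For that sign, therefore,

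$$|x-c|\ge2^{-j-h}\ge\beta2^{-j}/16.$$

Since $L\ge4^J$ and $\beta\ge16\cdot2^{-J}$, the loss (16) is at least $\beta2^{-j}/128$. Each depth thus contributes $\Omega(\beta)$ in expectation. The total is $\Omega(J\beta)=\Omega(\sqrt{JK})$, which proves (9). ∎

*Proof of Theorem 4:* Each $\hat U_i$ is finite and concave on $\mathbb R$. A maximizer $\hat x$ therefore exists, it is feasible, and the subdifferential sum rule supplies $p$.

The supergradient $p_i$ minimizes $p\hat x_i-\int_0^p\hat f_i$ over $[0,1]$. The derivative of this function is $\hat x_i-\hat f_i(p)$, which is nonpositive at $0$ and nonnegative at $1$. Hence $\hat f_i(p_i)=\hat x_i$.

Write $x_i=f_i(p_i)$. By (2) and $p\in\partial\bar C_t(\hat x)$, the loss in the period is at most

$$\sum_i\big[U_i(x_i)-U_i(\hat x_i)-p_i(x_i-\hat x_i)\big].$$

The $i$-th term is that user's forgone surplus. By continuity, the cell of $p_i$ contains a price $p'$ with $f_i(p')=\hat x_i$. Applying (2) at $p'$ and then (14) bounds the term by

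$$(p'-p_i)(x_i-\hat x_i)\le wv|a-b|.$$

The total area $\sum_{\text{cells}}wv$ starts at $1$, stays nonnegative, and never increases. The split reduces it by

$$wv\big(a(1-b)+b(1-a)\big)\ge wv|a-b|.$$

By (11), the terms for one user and one residue class sum to at most $1$. ∎

## Appendix D: Proof of Theorem 2

The case $m=1$ follows from Theorem 3 with $M=16$ and $L\in\{1,\infty\}$. Let $m\ge2$. As in Appendix C, it suffices to treat one user, a random instance and a deterministic rule.

*Utilities.* Let $Y=[1/3,2/3]^m$. Let $\psi$ be a smooth function supported in $Y$ with $\|\nabla^2\psi\|\le1/2$. Then $\|\nabla\psi\|\le1/12$. Define

$$U(x,z)=\min_{p\in\mathbb R^d}\Big\{\tfrac12\|p\|^2+p^{\mathsf T}(x-\mathbf 1)+\psi(p,z)\Big\}.$$

This utility is $(2/3)$-strongly concave in $x$. For prices in the unit cube, its demand is

$$f(p,z)=\mathbf 1-p-\nabla_p\psi(p,z)\in[0,1]^d.$$

The demand is $(3/2)$-Lipschitz, and $\|f(p,z)-f(p',z)\|\ge\|p-p'\|/2$.

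*Costs.* Given $(q,z)\in Y$ and $c\in\mathbb R^d$, announce the state $z$ and the cost

$$C(x)=q^{\mathsf T}x+\sum_{l=1}^dH(x_l-c_l).\tag{17}$$

In the smooth case, $H(s)=s^2/2$ for $|s|\le1/3$, extended linearly. In the general case, $H(s)=|s|/3$. Both choices satisfy Assumption 2, and the first is $1$-smooth. Let $u$ denote the first unit vector.

*Lemma 1:* Suppose that $c-f(q,z)=\xi\delta u+\eta$, where $\xi=\pm1$, $0<\delta\le1/12$ and $\|\eta\|\le\delta/4$. Let $p$ be a price with $\xi(p_1-q_1)\ge0$. In the smooth case, $p$ loses at least $\delta^2/300$. In the general case with $\eta=0$, it loses at least $\delta/18$.

*Proof:* In the smooth case, let $G(p)=p-q+c-f(p,z)$ on $\mathbb R^d$, using the formula above for $f$. Its Jacobian is symmetric with eigenvalues in $[3/2,5/2]$. It therefore has a unique zero $p^*$, and

$$q-p^*=P^{-1}(\xi\delta u+\eta)$$

for an averaged Jacobian $P$. It follows that $\|p^*-q\|\le1/3$ and

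$$\xi(q_1-p_1^*)\ge\tfrac25\delta-\tfrac16\delta\ge\delta/5.$$

Thus $p^*$ lies in the unit cube and $\nabla C(f(p^*,z))=p^*$, so $f(p^*,z)$ is optimal. By strong concavity, the loss is at least

$$\tfrac13\|f(p,z)-f(p^*,z)\|^2\ge\tfrac1{12}\|p-p^*\|^2\ge\delta^2/300.$$

In the general case, use $G(p)=c-f(p,z)$, whose Jacobian has eigenvalues in $[1/2,3/2]$. Its zero satisfies $\xi(q_1-p_1^*)\ge2\delta/3$ and $\|p^*-q\|\le1/6$. Since $\nabla_xU(c,z)=p^*$, the reply $x=f(p,z)$ satisfies

$$W(c)-W(x)\ge\tfrac16\|x-c\|\ge\tfrac1{12}\|p-p^*\|\ge\delta/18.\qquad∎$$

*The polynomial bounds.* Fix a smooth $\phi$ supported in $(-1/2,1/2)^m$, with $\|\nabla^2\phi\|\le1/2$ and $\nabla\phi(0)=\beta u$, where $\beta>0$ depends only on $m$. Divide $Y$ into $b^m$ cubes of side $h=1/(3b)$, where $b=\lceil(4T)^{1/m}\rceil$. For a cube $Q$ with center $y_Q$ and side $h$, put

$$\phi_Q(y)=h^2\phi\big((y-y_Q)/h\big).\tag{18}$$

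Let $\psi=\sum_Q\xi_Q\phi_Q$, with independent uniform signs.

In each period, independently choose a uniform cube $Q$, and use (17) with $(q,z)=y_Q$ and $c=\mathbf 1-q$. With probability at least $3/4$, no earlier point $(p^s,z^s)$ lies in the interior of $Q$. Flipping $\xi_Q$ then preserves this event, the history and the current price. Lemma 1 applies to at least one of the two signs, with $\delta=\beta h$ and $\eta=0$.

The expected regret is therefore $\Omega(Th^2)$ in the smooth case and $\Omega(Th)$ in the general case. These are the claimed powers of $T$.

*The double logarithm.* It remains to treat $m=2$ with smooth costs. Put $b=\lfloor(\ln T)^{1/3}\rfloor$, $\beta=1/b$ and $\Lambda=\ln b$. We take $T$ sufficiently large throughout.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

$$\phi(y)=\beta\,y_1\,\chi\Big(\frac{\ln(1/\|y\|)}\Lambda\Big),\qquad\phi(0)=0.$$

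Then $\phi=\beta y_1$ for $\|y\|\le\beta$, and $\phi=0$ for $\|y\|\ge\sqrt\beta$. For an absolute constant $A\ge1$, differentiation gives $\|\nabla\phi\|\le A\beta$ and

$$\|\nabla^l\phi(y)\|\le\frac{A\beta}{\Lambda\|y\|^{l-1}},\qquad l=2,3.$$

These higher derivatives vanish outside $\beta\le\|y\|\le\sqrt\beta$. Hence

$$\|\nabla^2\phi\|\le\frac A\Lambda\le\frac14,\qquad\|\nabla^3\phi\|\le\frac A{\Lambda\beta},\qquad\int\|\nabla^2\phi\|^2\le\frac{\pi A^2\beta^2}\Lambda.\tag{19}$$

Let $J=\lfloor\Lambda/(256\pi A^2\beta^2)\rfloor$. At level $j=1,\dots,J$, divide $Y$ into $N_j=b^{4j}$ squares of side $h_j=\beta^{2j}/3$. These partitions are nested.

Start with $\psi_0=0$. Call a square $Q$ of level $j$ *active* if $\|\nabla^2\psi_{j-1}\|\le1/4$ throughout $Q$. Using (18) and independent uniform signs, put

$$\psi_j=\psi_{j-1}+\sum_{Q\text{ active at level }j}\xi_Q\phi_Q,\qquad\psi=\psi_J.$$

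By (19) and induction, $\|\nabla^2\psi_j\|\le1/2$ for every $j$. So $\psi$ defines a valid utility.

We next show that most squares are active. On a square of level $j$, the oscillation of $\nabla^2\psi_{j-1}$ is at most

$$\sqrt2\,h_j\sum_{l<j}\frac A{\Lambda\beta h_l}\le\frac{3A\beta}\Lambda\le\frac18.$$

Thus $\|\nabla^2\psi_{j-1}\|\ge1/8$ throughout every inactive square. For fixed $y$, the sequence $\nabla^2\psi_j(y)$ is a martingale, so its increments are orthogonal. By (19), the average over $Y$ of $\mathbf E\|\nabla^2\psi_{j-1}\|^2$ is at most $J\pi A^2\beta^2/\Lambda\le1/256$. A uniformly chosen square of level $j$ is therefore inactive with probability at most $1/4$.

For $j=1,\dots,J$ in order, run $\lfloor N_j/8\rfloor$ periods. Their total number is at most $b^{4J}\le\exp(b^2\Lambda^2)\le T$. Any remaining periods can only add regret. In each period of level $j$, independently choose a uniform square $Q$ of that level, and use (17) with

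$$(q,z)=y_Q,\qquad c=\mathbf 1-q-\nabla_p\psi_{j-1}(y_Q).$$

If $Q$ is active, then $c-f(y_Q)=\xi_Q\beta h_ju+\eta$, where

$$\|\eta\|\le\sum_{l>j}A\beta h_l\le\beta h_j/4.$$

At most $N_j/4$ periods have passed. So, with probability at least $1/2$, the square $Q$ is active and has no earlier point $(p^s,z^s)$ in its interior. Flipping $\xi_Q$ changes $\psi$ only inside $Q$, even though it may change which descendants of $Q$ are active. It changes none of the costs announced so far, since these use only $\psi_0,\dots,\psi_{j-1}$. On this event, the flip therefore preserves the event, the history and the current price.

Lemma 1 applies to at least one of the two signs, so the period loses at least $\beta^2h_j^2/1200$ in expectation. Since $N_jh_j^2=1/9$, each level contributes $\Omega(\beta^2)$. The total is

$$\Omega(J\beta^2)=\Omega(\Lambda)=\Omega(\ln\ln T).\qquad∎$$
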